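# Tight Guarantees for Approximately Stationary Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

*Bandits with Knapsacks* (BwK) is the multi-armed bandit problem with $d$ budgeted resources. With a budget of $\rho$ per round, a player can earn essentially the optimal reward in a stochastic environment, but only a $\rho$ fraction of it in an adversarial one. Fikioris and Tardos connected these cases through parameters $\sigma_r,\sigma_c$ that limit how far expected rewards and consumptions can move. They guaranteed the fraction $\rho+\sigma_r(\sigma_c-\rho)^+$ and proved an impossibility result for algorithms that keep the adversarial guarantee. Their two bounds can differ by a factor of order $1/\sqrt\rho$.

We close this gap. Our first algorithm has $\tilde O(\sqrt T)$ regret, does not know $\sigma_r$ or $\sigma_c$, and strictly improves their fraction wherever an improvement is possible. For one resource it is exactly optimal for all $\rho,\sigma_r,\sigma_c$. For any number of resources we show that the optimal fraction is
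$$\Theta\Big(\rho+\sigma_r\sigma_c+\min\Big\{\frac{\sigma_r}{d},\sqrt{\frac{\sigma_r\rho}{\ln 2d}}\Big\}\Big).$$
Finally, giving up a small part of the adversarial guarantee makes the dependence on the stationarity parameters nearly logarithmic.

## 1 Introduction

In *Bandits with Knapsacks* (BwK), introduced in [BKS13], a player repeatedly picks an action, receives a reward, and consumes limited resources. She stops earning when a resource runs out. The standard example is a bidder who takes part in many auctions on one budget.

What she can achieve depends on the environment. Let $\rho$ be her budget per round. In *Stochastic BwK* she can match the best fixed distribution of actions up to sublinear regret. In *Adversarial BwK* she can secure a $\rho$ fraction of its reward [CCK22], and no more. We call an algorithm *robust* if it has this adversarial guarantee.

Fikioris and Tardos [FT23] introduced *Approximately Stationary BwK* to cover the environments in between. The expected reward of each action stays within a factor $\sigma_r$ of its maximum, and each expected consumption stays within a factor $\sigma_c$ of its maximum. Their main theorem guarantees the fraction $\rho+\sigma_r(\sigma_c-\rho)^+$.

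This gives nothing beyond $\rho$ to a bidder with stable values and volatile prices, $(\sigma_r,\sigma_c)=(1,0)$. Their impossibility result for robust algorithms leaves room for $2\sqrt\rho-\rho$ in that case. They narrow the gap only under the further assumption that consumptions have sublinear total variation. We determine the right answer with no such assumption.

**Overview of our results.** All our algorithms use bandit feedback, work against an adaptive adversary, and are oblivious to $\sigma_r$ and $\sigma_c$.

In Section 5 we prove our main guarantee (Theorem 5.3). Its fraction is at least as large as both fractions of [FT23], and its regret is $\tilde O(\sqrt{KT}/\rho)$ for $K$ actions and $T$ rounds. For the bidder above with $\rho=0.01$, the guarantee rises from $0.01$ to $0.19$.

In Section 6 we bound what robust algorithms can achieve (Theorem 6.1). For one resource the bound matches Theorem 5.3 exactly. In particular, the impossibility bound of [FT23] is the true optimum for one resource when $\rho\le1/4$, and is not always attainable when $\rho>1/4$. With more resources the problem gets harder, and the optimum tends to $\rho+\sigma_r(\sigma_c-\rho)^+$ as $d\to\infty$.

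In Section 7 we give a robust algorithm that matches Theorem 6.1 up to an absolute constant for every $d$, with regret $\tilde O(T^{5/6})$ (Theorem 7.2). We also show that exact robustness is expensive. A player who accepts the loss of a factor $1-\eta$ in the worst case gains an additional term that decays only polylogarithmically in $1/(\sigma_r\max\{\rho,\sigma_c\})$ (Theorem 7.3).

**Related work.** The closest work is [FT23], whose model and benchmark we use. We know of no later improvement of its fractions. The Lagrangian approach comes from [ISSS19, CCK22]. The fraction $\rho$ appeared for repeated auctions in [BG17]. The adversarial fractions $1/O(d\log T)$ of [ISSS19] and $1/O(\log d\log T)$ of [KS20] vanish as $T$ grows, while ours do not depend on $T$.

Other work obtains sublinear regret by limiting the variation of the environment [LJL22, SSF23] or by competing with strategies that follow a spending schedule [BLM+25, SCM+25, BLM+26]. Among these, [BLM+25] uses an experts algorithm as the primal player, as we do. For one resource and bounded reward-to-cost ratios, it competes with the best paced distribution in each time window. The pacer of Section 7 is a variant of that result, with the price update of [BLM23]. For piecewise-stationary BwK, [ZC24] obtains a competitive ratio against a dynamic benchmark that is logarithmic in the range of reward-to-consumption ratios. We assume neither piecewise stationarity nor a bound on that range.

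Lemma 5.1 is inspired by [MTY09], where the convex hull of the constrained reward-in-hindsight is attained through calibrated forecasting. We show that threshold rules suffice for the version we need, which allows bandit feedback and $\sqrt T$ regret. The packer of Section 7 combines the exponential prices of online packing [AAP93, BN09] with increasing guesses of the optimum, as in [ISSS19].

## 2 Bandits with Knapsacks

There are $T$ rounds, $K$ actions and $d$ resources. Each resource has budget $B=\rho T$, where $\rho\in(0,1]$. In round $t$ the adversary draws functions $R_t,C_{t,1},\dots,C_{t,d}:[K]\to[0,1]$. Their distribution may depend on the history $\mathcal H_{t-1}$ of past actions and outcomes. Given this history, the draw is independent of the player's private randomness.

The player picks an action $A_t$ and observes only its reward $R_t(A_t)$ and consumptions $C_{t,i}(A_t)$. A known *null action* always has zero reward and consumption. Let $T_{\mathtt A}$ be the last round by which no resource has been consumed in excess of $B$. The player earns $\mathtt{REW}=\sum_{t\le T_{\mathtt A}}R_t(A_t)$.

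We write $r_t(a)=\mathbb E[R_t(a)\mid\mathcal H_{t-1}]$ and $c_{t,i}(a)=\mathbb E[C_{t,i}(a)\mid\mathcal H_{t-1}]$, and extend both linearly to distributions $A\in\Delta([K])$. To *scale* $A$ by $p$ is to play it with probability $p$ and the null action otherwise.

## 3 Approximately Stationary Bandits with Knapsacks

In this section we recall the model and the bounds that we improve.

**Definition 3.1** ([FT23]). An adversary is *$(\sigma_r,\sigma_c)$-stationary* if, on every history, $r_t(a)\ge\sigma_r r_{t'}(a)$ and $c_{t,i}(a)\ge\sigma_c c_{t',i}(a)$ for all $t,t',a,i$.

These inequalities are preserved by mixing actions, by taking a maximum over resources, and by averaging over blocks of rounds.

Theorem 5.2 of [FT23] guarantees the fraction $\alpha_{\rm FT}=\rho+\sigma_r(\sigma_c-\rho)^+$. When consumptions have sublinear total variation, Theorem 7.2 of [FT23] guarantees
$$\alpha'_{\rm FT}=\min_{x\in[\rho,1]}\Big(\max\Big\{\rho,\,x\sigma_c,\,\frac{\sigma_r x}{d+x}\Big\}+\sigma_r(1-x)\max\Big\{\frac\rho x,\sigma_c\Big\}\Big).$$
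Theorem 6.1 of [FT23] shows that robust algorithms cannot exceed
$$U_{\rm FT}=\begin{cases}\sigma_r+\rho(1-\sigma_r)&\text{if }\sigma_r\le\rho,\\ 2\sqrt{\sigma_r\rho}-\sigma_r\rho&\text{if }\rho\le\sigma_r\le\rho/\sigma_c^2,\\ \sigma_r\sigma_c+\rho(1/\sigma_c-\sigma_r)&\text{if }\sigma_r\ge\rho/\sigma_c^2.\end{cases}$$

## 4 Benchmark and Algorithm

**Benchmark.** We compare with the best fixed distribution in hindsight:
$$\mathtt{OPT}=\max\Big\{\sum_{t\le T^*}r_t(A^*)\;:\;T^*\le T,\ A^*\in\Delta([K]),\ \sum_{t\le T^*}c_{t,i}(A^*)\le B\ \ \forall i\Big\}.\tag{1}$$

Fix $\rho$ and $d$. An algorithm *guarantees the fraction* $a$ on a class of adversaries if, for every $K$, $\mathbb E[\mathtt{REW}]\ge a\,\mathbb E[\mathtt{OPT}]-o(T)$ uniformly over the class. It is *robust* if it guarantees $\rho$ on all adversaries.

Let $\alpha^*$ be the supremum of the fractions that robust algorithms guarantee on $(\sigma_r,\sigma_c)$-stationary adversaries. In this definition the algorithm may know $\sigma_r$ and $\sigma_c$.

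**Algorithm based on price thresholds.** As in [ISSS19, CCK22, FT23], one learner sets resource prices $\lambda_t$ and another maximizes
$$\mathcal L_t(a)=R_t(a)+\sum_i\lambda_{t,i}\big(\rho-C_{t,i}(a)\big).$$
A fixed action is a weak comparator for the second learner, since the adversary can make it expensive exactly when prices are high. We therefore use comparators that react to the price.

An *expert* is a tuple $(a,\tau,\phi_1,\phi_2)$ with $a\in[K]$, $\tau\in[T]$ and $\phi_1,\phi_2\in\{0,\frac1T,\dots,1+\frac1T\}$. Its threshold is $\phi_1$ in rounds $t\le\tau$ and $\phi_2$ afterwards. It recommends $a$ when the price level $\theta_t$, defined below, is strictly less than its threshold. Otherwise it recommends the null action.

> **Algorithm 1.** Run Hedge on $\{0\}\cup[d]$ and EXP4.P on the experts. In each round $t$, while the budget lasts:
> 1. Get a distribution $w_t$ from Hedge and set $\lambda_{t,i}=w_t(i)/\rho$ for $i\in[d]$.
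> 2. Let $\theta_t$ be $\rho\|\lambda_t\|_1$ rounded up to a multiple of $1/T$.
> 3. Play the action $A_t$ drawn by EXP4.P, and return to it the payoff $\mathcal L_t(A_t)$.
> 4. Give Hedge the cost $0$ for index $0$ and the cost $1-C_{t,i}(A_t)/\rho$ for $i\in[d]$.

We use two standard bounds for adaptively chosen payoffs in an interval of length $D$.

- Hedge on $N$ options has regret $O(D\sqrt{T\log N})$ on every prefix, measured on its distributions [FS97].
- EXP4.P with $N$ experts, one of which is uniform, has regret at most $6D\sqrt{KT\ln(N/\delta)}$ with probability $1-\delta$ [BLL+11, Theorem 2]. We add a uniform expert for this purpose.

Here $D=O(1/\rho)$ and there are $O(KT^3)$ experts, so we set
$$\mathtt{Reg}=O\Big(\tfrac1\rho\sqrt{KT\log(KT/\delta)}+\tfrac1\rho\sqrt{T\log 2d}\Big).$$

## 5 Guarantees of Algorithm 1 in Approximately Stationary BwK

In this section we prove our main guarantee. We start with a lemma that holds for every adversary.

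Let $u_t(A)=\max_i c_{t,i}(A)/\rho$ and $P_t(A)=(r_t(A),u_t(A))$. A player who knew $P_t(A)=(r,u)$ in advance could scale $A$ to fit the per-round budget and earn
$$g(r,u)=\frac r{\max\{1,u\}}.$$
Without this knowledge, Algorithm 1 earns every affine lower bound on $g$.

**Lemma 5.1.** With probability at least $1-\delta$, the following holds simultaneously for all $A\in\Delta([K])$, all $\tau\in[T]$, all closed rectangles $Q\subset[0,1]\times[0,1/\rho]$ that contain the points $P_t(A)$, and all affine functions $\ell_1,\ell_2$ that are at most $g$ on $Q$:
$$\mathtt{REW}\ge\sum_{t\le\tau}\ell_1(P_t(A))+\sum_{t>\tau}\ell_2(P_t(A))-\mathtt{Reg}.$$

*Proof sketch.* By the minimax theorem, at each price level some probability of playing $A$ has Lagrangian value at least $\ell_j$ throughout $Q$. The least such probability is non-increasing in the price, so a mixture of experts realizes it. The full proof is in Appendix A.

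The analysis of [FT23] corresponds to choosing $\ell_1=\ell_2$ proportional to $r$. We also let $\ell_1$ charge for consumption, and the budget constraint in (1) bounds the total charge. To state the result, define
$$\beta=\max\{\rho,\sigma_c\},\qquad\kappa=\max\Big\{\rho,\ \sigma_c+\frac{1-\sigma_c}d\Big\},$$
$$F(y)=\frac{\rho\kappa}y+\sigma_r(y-\rho),\qquad H(y)=y+\frac{\sigma_r(\kappa-y)(1-y)}{y-\kappa\sigma_c+\sigma_r(\kappa-y)},$$
with $0/0=0$, and let
$$\alpha=\min_{y\in[\beta,\kappa]}\min\{F(y),H(y)\}.\tag{2}$$

**Lemma 5.2.** Consider a $(\sigma_r,\sigma_c)$-stationary sequence, and let $(A^*,T^*)$ solve (1). There are $Q,\ell_1,\ell_2$ as in Lemma 5.1 such that
$$\sum_{t\le T^*}\ell_1(P_t(A^*))+\sum_{t>T^*}\ell_2(P_t(A^*))\ge\alpha\,\mathtt{OPT}.$$

Together the two lemmas give our main theorem.

**Theorem 5.3.** Against an adaptive $(\sigma_r,\sigma_c)$-stationary adversary, with probability at least $1-\delta$, Algorithm 1 earns
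$$\mathtt{REW}\ge\alpha\,\mathtt{OPT}-\mathtt{Reg}.$$

We now compare $\alpha$ with the bounds of Section 3. Part (a) shows in particular that Algorithm 1, run with $\delta=1/T$, is robust.

**Proposition 5.4.**

(a) $\alpha\ge\alpha_{\rm FT}$, with strict inequality whenever $\sigma_r>0$ and $\kappa>\beta$.

(b) $H(y)\ge\min\{1/2,F(\kappa)\}$ for all $y\in[\beta,\kappa]$.

(c) $\alpha\ge\alpha'_{\rm FT}$.

(d) If $d=1$ and $\rho\le1/4$, then $\alpha=U_{\rm FT}$. If $d=1$ and $1/4<\rho<1$, then $\alpha<U_{\rm FT}$ at $(\sigma_r,\sigma_c)=(1,0)$.

The proofs are deferred to Appendix A.

## 6 Impossibility results for Approximately Stationary BwK

In this section we bound $\alpha^*$ from above. The adversaries we use are deterministic and oblivious, and have $O(d+1/\rho)$ actions.

**Theorem 6.1.**

(a) If $d=1$, then $\alpha^*\le\alpha$.

(b) For every $d$, $\alpha^*\le F(\kappa)=\rho+\sigma_r(\kappa-\rho)$.

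(c) If $d\ge2$, then $\alpha^*\le3\rho+\sigma_r\sigma_c+3\sqrt{\sigma_r\rho/\lfloor\log_2d\rfloor}$.

All three parts use the observation of [FT23] that a robust algorithm cannot spend ahead of schedule. Part (b) shows that it can also be prevented from saving. The adversary repeatedly offers a wasteful action with a slightly higher reward than the frugal ones. The premiums grow so quickly that declining any of them would violate robustness. The proof is in Appendix B.

**Corollary 6.2.** We have $\alpha^*=\alpha$ in each of the following cases:

- $d=1$;
- $\sigma_r=0$ or $\kappa=\beta$;
- $\sigma_r\kappa\le\rho\le1/4$.

Moreover, $\alpha>\alpha_{\rm FT}$ if and only if $\alpha^*>\alpha_{\rm FT}$, and always $\alpha^*\le\alpha_{\rm FT}+\sigma_r/d$.

*Proof.* Theorem 5.3 gives $\alpha^*\ge\alpha$, so the first case follows from Theorem 6.1(a). In the second case $F(\kappa)=\alpha_{\rm FT}$, so Theorem 6.1(b) gives $\alpha^*=\alpha=\alpha_{\rm FT}$. With Proposition 5.4(a), this also proves the equivalence.

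In the third case $F$ is non-increasing on $[\beta,\kappa]$ and $F(\kappa)\le1/2$. Hence $\alpha=F(\kappa)$ by Proposition 5.4(b). The last claim follows from $\kappa-\beta\le1/d$. ∎

## 7 Improved guarantees for many resources

Theorem 6.1(b) exploits an algorithm that has no surplus over the fraction $\rho$. In this section we let the player save budget whenever she does have a surplus. Here $K,d,\rho$ are fixed and $T$ is large. Error terms may depend on $K,d,\rho$, but not on $\sigma_r,\sigma_c$.

**Blocks.** Split time into $n=T^{1/3}$ blocks of $n^2$ rounds. If $T$ is not a cube, shorten the horizon and budget proportionally, which changes $\mathtt{OPT}$ by $O(T^{2/3})$. Set $\varepsilon=n^{-1/2}$, $\xi=\varepsilon\log T$ and $\Delta=n\xi\log T$. We write $X\lesssim Y$ for $X\le Y+\tilde O(\sqrt n)$.

Let $r_b,c_b$ be the averages of $r_t,c_t$ over block $b$, and let $r_{\max}=\max_{t,a}r_t(a)$. Define
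$$\mathtt{LP}_b=\max\{r_b(A):c_{b,i}(A)\le\rho\ \ \forall i\},$$
$$W_b=\max\Big\{\sum_{j\le b^*}r_j(A):b^*\le b,\ \sum_{j\le b^*}c_{j,i}(A)\le\rho n\ \ \forall i\Big\}.$$
Then $W_n\ge\mathtt{OPT}/n^2-1$.

In each round the player explores a uniformly random action with probability $\varepsilon$. This gives unbiased importance-weighted estimates $\hat R_t(a),\hat C_{t,i}(a)\in[0,K/\varepsilon]$. Substituting them into the definitions above gives $\widehat{\mathtt{LP}}_b$ and $\hat W_b$.

A *call* with prices $\lambda\ge0$ runs a fresh copy of Hedge for one block on the payoffs $\hat R_t(a)-\langle\lambda,\hat C_t(a)\rangle$. If $p_t$ are its distributions, it *reports* the block averages $v$ of $\hat R_t(p_t)$ and $e$ of $\hat C_t(p_t)$.

The player makes at most two calls per block. When not exploring, she follows each call with a probability $q$ fixed at the start of the block, and otherwise plays the null action. Let $Y_b$ be the sum of $qv$ over the calls in blocks $1,\dots,b$. She stops if some resource has less than $n^2$ left at the start of a block.

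Two subroutines choose the prices.

- A **pacer** starts at $\lambda=0$ and updates $\lambda\leftarrow(\lambda+\varepsilon(e-\rho\mathbf 1))^+$ after each of its calls.
- The **packer** runs in epochs with targets $G=1,2,4,\dots$. Its prices are $\lambda_i=\frac G{d\rho n}\exp\big(\frac{E_i}{\rho n}\big)$, where $E_i$ is the sum of its reports $e_i$ so far in the epoch. The epoch ends once its reports $v$ sum to at least $G$, or once $\rho n\|\lambda\|_1\ge2G$.

Let $L=1+\ln 2d$.

**Lemma 7.1.** With probability at least $1-1/T$, the following hold for all blocks that are run.

(a) The player's average reward and consumptions in a block are within $\xi$ of $\sum qv$ and $\sum qe$. Every report has $v\le r_{\max}+\xi$. Both $|\hat W_b-W_b|$ and $n|\widehat{\mathtt{LP}}_b-\mathtt{LP}_b|$ are $O(n\xi)$.

(b) Over any set $I$ of consecutive calls of a pacer, $\sum_Ie_i\le\rho|I|+O(n\xi)$ and $\sum_Iv\ge\sum_I\mathtt{LP}_b-O(n\xi)$.

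(c) In each epoch of the packer, $\sum e_i\le\rho nL$. Let $(A,b^*)$ be feasible for $W_n$, and let $X$ be the sum of $r_b(A)$ over the blocks $b\le b^*$ in which the packer is called. Then either $X\lesssim0$, or some epoch has target $G\in(X/14,X/7]$ and $\sum v\gtrsim G$.

> **Algorithm 2.** Keep one packer, and a separate pacer for each of three modes. Block $b+1$ uses the first mode that applies.
> 1. *Behind*, if $Y_b<\rho\hat W_b$. Follow this mode's pacer with probability 1.
> 2. *Ahead*, if $Y_b\ge\frac bn\hat W_b-\Delta$. Follow this mode's pacer with probability 1.
> 3. *Mixed*. Follow this mode's pacer with probability $1/2$. Also call the packer, and on the $k$-th call of its epoch follow it with probability $k/(2nL)$.

**Theorem 7.2.** Let
$$\Gamma=\rho+\sigma_r\sigma_c+\min\Big\{\frac{\sigma_r}d,\sqrt{\frac{\sigma_r\rho}{\ln2d}}\Big\}.$$
There is an absolute constant $c>0$ such that, against an adaptive $(\sigma_r,\sigma_c)$-stationary adversary and with probability at least $1-1/T$, Algorithm 2 earns
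$$\mathtt{REW}\ge\max\{\rho,c\Gamma\}\,\mathtt{OPT}-\tilde O(T^{5/6}).$$
If $\sigma_r=\sigma_c=1$, the same holds with the fraction $1$. Consequently $\alpha^*=\Theta(\Gamma)$, with absolute constants.

The same subroutines do much better if robustness is relaxed slightly.

**Theorem 7.3.** For every fixed $\eta\in(0,1)$ there is an algorithm, oblivious to $\sigma_r$ and $\sigma_c$, that against an adaptive $(\sigma_r,\sigma_c)$-stationary adversary earns, with probability at least $1-1/T$,
$$\mathtt{REW}\ge\Big((1-\eta)\alpha+\frac{c\,\eta}{\ln(2d)\,M\ln^2M}\Big)\mathtt{OPT}-\tilde O(T^{5/6}),\qquad M=2+\ln\frac1{\sigma_r\beta}.$$
Here $c>0$ is an absolute constant, and the second term is read as $0$ if $\sigma_r=0$.

The proofs are in Appendix C.

**Remark 7.4.** A logarithmic loss is necessary even without robustness, by the usual one-way trading argument [EFKT01]. Let $\rho\le\sigma_r=2^{-m}$, and take one action with constant consumption $1$. In instance $k\in[m]$, its reward is $2^{j-m}$ in rounds $(2^{j-1}B,2^jB]$ for $1\le j\le k$, and $2^{-m}$ in all other rounds. Then $\mathtt{OPT}\ge2^{k-m}B/2$.

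Let $N_j$ be the expected number of plays in interval $j$, which is the same in all instances $k\ge j$. The algorithm earns at most $2^{-m}B+\sum_{j\le k}2^{j-m}N_j$. Since $\sum_jN_j\le B$, its $m$ fractions sum to at most $6$, so one of them is at most $6/m$.

## A Deferred proofs of Section 5

We first show why threshold experts suffice.

**Lemma A.1.** Let $\ell$ be affine with $\ell\le g$ on a rectangle $Q$ as in Lemma 5.1. There is a non-increasing $f:[0,1]\to[0,1]$ such that
$$f(\theta)(r-\theta u)+\theta\ge\ell(r,u)\qquad\text{for all }\theta\in[0,1],\ (r,u)\in Q.$$

*Proof.* Fix $\theta$. The expression $p(r-\theta u)+\theta-\ell(r,u)$ is affine in $p\in[0,1]$ and affine in $(r,u)\in Q$. At each point of $Q$ it is non-negative for $p=1/\max\{1,u\}$. By the minimax theorem, a single $p$ makes it non-negative on all of $Q$. Let $f(\theta)$ be the least such $p$.

Suppose that $\theta<\theta'$ and $p=f(\theta)<f(\theta')$. We show that $p$ also works at $\theta'$, which contradicts the minimality of $f(\theta')$. Fix $(r,u)\in Q$.

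- If $r\le\theta'u$, then lowering $f(\theta')$ to $p$ does not decrease the expression.
- If $pu\le1$, then $pr+\theta'(1-pu)\ge pr+\theta(1-pu)\ge\ell(r,u)$.
- If $r>\theta'u$ and $pu>1$, then $p(r-\theta'u)+\theta'\ge r/u\ge\ell(r,u)$. ∎

**Proof of Lemma 5.1.** Let $S=\min\{T_{\mathtt A}+1,T\}$ be the last round played. It is a stopping time, and we extend all payoffs by zero after it.

Apply the EXP4.P bound, and then Azuma's inequality with a union bound over the experts. With probability $1-\delta$, every expert, with recommendations $\pi_t$, satisfies
$$\sum_{t\le S}\mathcal L_t(A_t)\ge\sum_{t\le S}\Big(r_t(\pi_t)+\sum_i\lambda_{t,i}\big(\rho-c_{t,i}(\pi_t)\big)\Big)-\mathtt{Reg}.\tag{3}$$

As in [FT23], compare Hedge with index $0$ if $S=T$, and with an exhausted resource otherwise. In both cases the comparator has total cost at most $S-T$. Therefore
$$\sum_{t\le S}\mathcal L_t(A_t)\le\mathtt{REW}+1-(T-S)+\mathtt{Reg}.\tag{4}$$

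Now fix an outcome on which (3) holds, and any $A,\tau,Q,\ell_1,\ell_2$. Let $f_1,f_2$ be given by Lemma A.1. Since they are non-increasing, there are random thresholds with $\Pr[\phi_j>\theta]=f_j(\theta)$ for every $\theta\in\{0,\frac1T,\dots,1\}$. Average (3) over these thresholds and an independent $a\sim A$. With $j=1$ for $t\le\tau$ and $j=2$ otherwise, the term of round $t$ is at least
$$f_j(\theta_t)\big(r_t(A)-\theta_tu_t(A)\big)+\theta_t-\tfrac1T\ \ge\ \ell_j(P_t(A))-\tfrac1T.$$
Since $\ell_j\le g\le1$ on $Q$, the term $T-S$ in (4) covers the rounds after $S$. Combining (3) and (4) proves the lemma. ∎

Next we bound the consumption of the optimal distribution.

**Lemma A.2.** In a $(\sigma_r,\sigma_c)$-stationary sequence, $\kappa\sum_{t\le T^*}u_t(A^*)\le T$.

*Proof.* If $\kappa=\rho$, this follows from $u_t\le1/\rho$. Otherwise, assign each round $t\le T^*$ to a resource that attains the maximum in $u_t(A^*)$. Suppose resource $i$ gets $w_iT^*>0$ rounds, on which $u_t(A^*)$ sums to $X_i$.

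By stationarity, $c_{t,i}(A^*)/\rho\ge\sigma_cX_i/(w_iT^*)$ in every other round. The budget constraint of resource $i$ then gives $X_i\le T\psi(w_i)$, where
$$\psi(w)=\frac w{\sigma_c+(1-\sigma_c)w},\qquad\psi(0)=0.$$
Since $\psi$ is concave and $\sum_iw_i=1$, we get $\sum_iX_i\le Td\,\psi(1/d)=T/\kappa$. ∎

**Proof of Lemma 5.2.** Let $\bar r=\max_tr_t(A^*)$, $\bar u=\max_tu_t(A^*)$, $x=T^*/T$, and $z=1/\max\{1,\bar u\}\ge\rho$. Take
$$Q=[\sigma_r\bar r,\bar r]\times[\sigma_c\bar u,\bar u],\qquad\ell_2(r,u)=zr.$$
If $z\ge\alpha$, then $\ell_1=\ell_2$ works. So assume $z<\alpha$. Since $\alpha\le H(\kappa)=\kappa$, we have $z<\kappa$ and $\bar u=1/z$. The resource that attains $\bar u$ has consumption at least $\rho\sigma_c/z$ in every round, so $x\sigma_c\le z$.

We will construct a line $m(u)=\nu-\mu\kappa u$ with $\mu\ge0$ such that
$$m(u)\le s\big(\min\{1,1/u\}-\alpha\big)\quad\text{for all }s\in[\sigma_r,1],\ u\in[\sigma_c/z,1/z],\tag{5}$$
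$$\nu x+\sigma_rz(1-x)\ge\mu.\tag{6}$$
Given such a line, let $\ell_1(r,u)=\alpha r+\bar r\,m(u)$. By (5), $\ell_1\le g$ on $Q$. By Lemma A.2 and (6), the sum in the lemma is at least
$$\alpha\,\mathtt{OPT}+\bar rT\big(\nu x-\mu+\sigma_rz(1-x)\big)\ge\alpha\,\mathtt{OPT}.$$

Let $m_0(u)=\sigma_rz(1-\kappa u)$ and $u_0=\max\{z,\sigma_c\}/(\kappa z)$. For $u\in[u_0,1/z]$, the number $y=\kappa zu$ lies in $[\beta,\kappa]$. Since $z\ge\rho$ and $\kappa/y\ge\sigma_r$, we have $\alpha\le F(y)\le z\kappa/y+\sigma_r(y-z)$. This says that
$$m_0(u)\le1/u-\alpha\qquad\text{for }u\in[u_0,1/z].\tag{7}$$

At a point $u\ge1$, condition (5) follows from either of

- (i) $m(u)\le\min\{0,\,1/u-\alpha\}$;
- (ii) $0<m(u)\le m_0(u)$.

For (i) this is immediate. Under (ii) we have $u<1/\kappa$, so $1/u-\alpha\ge0$ and $m_0(u)\le\sigma_r(1/u-\kappa)\le\sigma_r(1/u-\alpha)$.

*Case 1: $z>\sigma_c$.* Here $u_0=1/\kappa$. Take
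$$\nu=\mu=\sup_{y\in[z,\alpha)}\frac{y(\alpha-y)}{\kappa-y}>0.$$
Applying (7) at $u=1/y$ gives $\mu\le\sigma_rz$, which proves (6). For $u\in[1/\kappa,1/z]$, the definition of $\mu$ gives (i). For $1\le u<1/\kappa$, (ii) holds.

It remains to treat $\sigma_c/z\le u<1$. The inequality $\alpha\le H(y)$ rearranges to $(\alpha-y)(y-\kappa\sigma_c)\le\sigma_r(1-\alpha)(\kappa-y)$. Hence
$$m(u)\le\mu\Big(1-\frac{\kappa\sigma_c}z\Big)\le\sup_{y\in[z,\alpha)}\frac{(\alpha-y)(y-\kappa\sigma_c)}{\kappa-y}\le\sigma_r(1-\alpha),$$
which is (5).

*Case 2: $z\le\sigma_c$.* Every $u$ in (5) is at least $1$, and $m_0(u_0)\le0$. Take
$$\mu=\min\Big\{\sigma_rz,\frac1{\kappa u_0^2}\Big\},\qquad m(u)=m_0(u_0)-\mu\kappa(u-u_0).$$
By (7), $m(u_0)\le1/u_0-\alpha$. So for $u\le u_0$, the line $m$ lies below the tangent at $u_0$ of the convex function $1/u-\alpha$. For $u\ge u_0$, either $m$ is parallel to that tangent, or $m=m_0$ and (7) applies. Thus $m(u)\le1/u-\alpha$ throughout, and (i) holds wherever $m(u)\le0$.

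Where $m(u)>0$ we have $u<u_0$, so $m(u)\le m_0(u)$ and (ii) holds. Finally, $\nu=\sigma_r(z-\sigma_c)+\mu\sigma_c/z$, so
$$\nu x+\sigma_rz(1-x)-\mu=(\sigma_rz-\mu)(1-x\sigma_c/z)\ge0.$$
This is (6). ∎

**Proof of Proposition 5.4.**

(a) We have $\alpha_{\rm FT}=\rho+\sigma_r(\beta-\rho)\le\beta$. On $[\beta,\kappa]$, clearly $F\ge\alpha_{\rm FT}$ and $H\ge\beta$. If $\sigma_r>0$ and $\kappa>\beta$, then both functions are continuous, and each $y$ has $y>\beta$ or $y<\kappa$. Either condition makes both inequalities strict.

(b) Suppose $H(y)\le1/2$, so that $y\le1/2$. Let $D$ be the denominator in $H(y)$. If $D>0$, then
$$\frac{1-y}D\,(y-\kappa\sigma_c)=1-H(y)\ge y,$$
so $(1-y)/D\ge1$. Thus $H(y)\ge y+\sigma_r(\kappa-y)$, which also holds if $D=0$. The right side is at least $F(\kappa)$ because $y\ge\rho$.

(c) Taking $x=\rho/y$ in the definition of $\alpha'_{\rm FT}$ makes the first maximum at most $\kappa x$ and the second term equal to $\sigma_r(y-\rho)$. So $\alpha'_{\rm FT}\le F(y)$ for all $y\in[\beta,\kappa]$. Taking $x=1$ gives $\alpha'_{\rm FT}\le\max\{\beta,1/2\}$. With (b) and $H\ge\beta$, these bounds give $\alpha'_{\rm FT}\le H(y)$.

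(d) Here $\kappa=1$. The convex function $F$ is minimized at the point of $[\beta,1]$ nearest to $\sqrt{\rho/\sigma_r}$, and substituting gives $\min F=U_{\rm FT}$.

Let $\rho\le1/4$. We must show $H\ge\min F$. This is trivial if $\sigma_c=1$. If $\sigma_r\le\rho$, it follows from (b), because $F(1)\le1/2$. Otherwise put $s=\sqrt{\sigma_r}$ and $v=(y-\sigma_c)/(1-\sigma_c)$. By Cauchy–Schwarz,
$$1-H(y)=(1-\sigma_c)\frac{v(1-v)}{v+s^2(1-v)}\le\frac{1-\sigma_c}{(1+s)^2}.$$
At $y'=\max\{\sigma_c,\sqrt{\rho/\sigma_r}\}$ we have $\rho/y'\le s/2$ and $\sigma_ry'\le\max\{\sigma_c,s/2\}$. So
$$1-F(y')=(1-\rho/y')(1-\sigma_ry')\ge(1-s/2)^2(1-\sigma_c).$$
Since $(1-s/2)(1+s)\ge1$, we get $H(y)\ge F(y')$.

For $1/4<\rho<1$ and $(\sigma_r,\sigma_c)=(1,0)$,
$$H(\sqrt\rho)=1-\sqrt\rho(1-\sqrt\rho)<1-(1-\sqrt\rho)^2=U_{\rm FT}.\qquad∎$$

## B Deferred proofs of Section 6

Fix a robust algorithm. We count plays and consumption only up to round $T_{\mathtt A}$, and divide all times, counts and totals by $T$. Rounding interval lengths contributes $o(1)$.

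A *spare* action is an extra action with zero reward and consumption. The next lemma isolates the argument in the proof of Theorem 6.1 of [FT23].

**Lemma B.1.** Let $\zeta\in(0,1)$, $J=\lceil1/\rho\rceil$ and $\epsilon=\zeta/(2J)$. Consider a deterministic instance with $J$ spare actions and rewards at most $\epsilon^J$. For large $T$, the expected consumption of any resource by time $x$ is at most $\rho x+\zeta$.

*Proof.* Split the time after $x$ into $J$ batches of length $h=(1-x)/J\le\rho$. For $k\in[J]$, define a continuation in which spare action $j\le k$ has reward $\epsilon^{J-j}$ during batch $j$ and consumes one unit of the resource there. Everything else is zero after time $x$.

Let $N_j$ be the expected number of plays of spare action $j$ in batch $j$. It is the same in all continuations $k\ge j$. In continuation $k$ the optimum is at least $\epsilon^{J-k}h$, and the algorithm earns at most $\epsilon^{J-k}(N_k+\epsilon)$. Robustness gives $N_k\ge\rho h-\epsilon-o(1)$.

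In continuation $J$, the consumption by time $x$ is therefore at most $\rho-\sum_kN_k\le\rho x+J\epsilon+o(1)$. This continuation agrees with the original instance up to time $x$. ∎

To each instance below we add $J$ spare actions, and we multiply its rewards by $\epsilon^J$. This affects neither stationarity nor the ratios we compute, so we suppress the factor.

**Proof of Theorem 6.1(a).** Here $\kappa=1$. Fix $y\in[\beta,1]$.

The first instance is that of [FT23]. A single action has reward $1$ and consumption $y$ until time $x=\rho/y$. Afterwards it has reward $\sigma_r$ and consumption $1$. The optimum is at least $x$.

If the algorithm spends $S\le\rho x+\zeta$ by time $x$, it earns at most $S/y+\sigma_r(\rho-S)\le xF(y)+\zeta/y$. Letting $\zeta\to0$ gives $\alpha^*\le F(y)$. If $\sigma_r=0$ or $\sigma_c=1$, then $\alpha=\min F$ and we are done.

Otherwise, let $v=(y-\sigma_c)/(1-\sigma_c)$. In the second instance the action has reward $1$ and consumption $\rho/y$ until time $v$. Afterwards it has reward $\sigma_r$ and consumption $\sigma_c\rho/y$. Its total consumption is exactly $\rho$, so the optimum is $v+\sigma_r(1-v)$.

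By Lemma B.1, the algorithm earns at most $vy+\zeta y/\rho+\sigma_r(1-v)$. Letting $\zeta\to0$,
$$\alpha^*\le\frac{vy+\sigma_r(1-v)}{v+\sigma_r(1-v)}=H(y).\qquad∎$$

**Proof of Theorem 6.1(b).** Fix $\gamma\in(0,1)$. Set $\gamma_d=\gamma$, $\gamma_k=\gamma_{k+1}^2/4$ for $k<d$, and $\zeta=\gamma_1/2$. Split the time before $x=\rho/\kappa$ into $d$ phases of length $h=x/d$. There are actions $1,\dots,d$.

- In phase $k$, action $j$ has reward $1-\gamma_j$. It consumes $1$ of resource $i$ if $i=k$ or $j\le k<i$, and $\sigma_c$ otherwise.
- After time $x$, action $j$ has reward $\sigma_r(1-\gamma_j)$ and consumes $1$ of every resource.

This instance is $(\sigma_r,\sigma_c)$-stationary. During phases $1,\dots,k$, action $k$ has the high consumption of each resource in just one phase. So it uses at most $h(1+(d-1)\sigma_c)\le\rho$ of each resource, and it earns $(1-\gamma_k)kh$.

Call a play of action $j$ in phase $k$ *frugal* if $j>k$. Let $N_k$ be the expected number of plays of actions $1,\dots,d$ in the first $k$ phases. Let $Z_k$ be the expected number of frugal plays among them, with $Z_0=0$.

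Every play in phase $k$, and every earlier play that is not frugal, consumes a unit of resource $k$. Lemma B.1 gives
$$N_k-Z_{k-1}\le\rho kh+\zeta.\tag{8}$$
For $k<d$, apply robustness to the instance whose rewards vanish after phase $k$. For large $T$,
$$N_k-\gamma_{k+1}(Z_k-Z_{k-1})\ge\rho(1-\gamma_k)kh-\zeta.$$
Together these give $\gamma_{k+1}(Z_k-Z_{k-1})\le Z_{k-1}+2\gamma_k$. So $Z_{k-1}\le\gamma_k$ implies $Z_k\le4\gamma_k/\gamma_{k+1}=\gamma_{k+1}$. By induction, $Z_{d-1}\le\gamma$.

Let $N'$ be the expected number of plays of actions $1,\dots,d$ after time $x$. By (8), $N_d\le\rho x+2\gamma$. The budget of resource $d$ gives $N_d+N'\le\rho+\gamma$. The algorithm therefore earns at most
$$N_d+\sigma_rN'\le(1-\sigma_r)\rho x+\sigma_r\rho+2\gamma=xF(\kappa)+2\gamma.$$
The optimum is at least $(1-\gamma)x$. Let $\gamma\to0$. ∎

**Proof of Theorem 6.1(c).** We adapt the halving construction from online load balancing [ANR95, KS20]. Let $m=\lfloor\log_2d\rfloor$. Index the actions, and $2^m$ of the resources, by $\{0,1\}^m$. Put
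$$y=\min\{1,\sqrt{\rho m/\sigma_r}\},\qquad x=\frac\rho{\rho+\sigma_c+y/m}.$$
Draw $s\in\{0,1\}^m$ uniformly, and split the time before $x$ into $m$ equal phases.

- In phase $k$, action $a$ has reward $1$. It consumes $\max\{y,\sigma_c\}$ of each resource whose index begins with $s_1\cdots s_{k-1}a_k$, and $\sigma_c$ of the others.
- After time $x$, it has reward $\sigma_r$ and consumes $1$ of every resource.

Each such instance is $(\sigma_r,\sigma_c)$-stationary. The bitwise complement of $s$ has the high consumption of each resource in at most one phase. So it stays within budget until time $x$, and the optimum is at least $x$.

The game up to the end of phase $k$ is independent of $s_k$. Each play before time $x$ thus consumes at least $y/2$ of resource $s$ in expectation. Apply Lemma B.1 to resource $s$ in instance $s$ and average over $s$. The expected number of these plays is then at most $2(\rho x+\zeta)/y$.

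Later plays earn at most $\sigma_r\rho$. Letting $\zeta\to0$,
$$\alpha^*\le\frac{2\rho}y+\sigma_r\Big(\rho+\sigma_c+\frac ym\Big)\le3\rho+\sigma_r\sigma_c+3\sqrt{\frac{\sigma_r\rho}m}.\qquad∎$$

## C Deferred proofs of Section 7

**Proof of Lemma 7.1.** Apply Azuma's inequality, in each block, to the estimates for each action, to the reports, and to the player's outcomes. The increments are at most $K/\varepsilon$ and a block has $\varepsilon^{-4}$ rounds. So with probability $1-1/T$, all these block averages are within $O(\varepsilon\sqrt{\log T})=o(\xi)$ of the averages of their conditional means. We work on this event. In particular, $0\le v,e_i\le2$.

The average regret of Hedge in a call is $O(\varepsilon(1+\|\lambda\|_1))$. Hence every call satisfies, for all $A$,
$$v-\langle\lambda,e\rangle\ge r_b(A)-\langle\lambda,c_b(A)\rangle-\xi(1+\|\lambda\|_1).\tag{9}$$

(a) Exploration changes the player's conditional means by at most $\varepsilon$, which gives the claims about averages and reports. For $\hat W_b$ and $\widehat{\mathtt{LP}}_b$, a solution of either the true or the estimated program becomes feasible for the other after scaling by $\rho/(\rho+\xi)$.

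(b) We first show by induction that all prices are at most $3/\rho+1$. If this holds before a call, then (9) for the null action gives $\langle\lambda,e\rangle\le3$. So a price above $3/\rho$ has $e_i\le\rho$ and does not increase. Any other price increases by at most $2\varepsilon\le1$.

Summing the updates now gives $\sum_I(e_i-\rho)=O(1/\varepsilon)$. An update from $\lambda$ to $\lambda'$ also satisfies
$$\|\lambda'\|_2^2\le\|\lambda\|_2^2+2\varepsilon\langle\lambda,e-\rho\mathbf 1\rangle+4d\varepsilon^2,$$
so $\sum_I\langle\lambda,e-\rho\mathbf 1\rangle\ge-O(\sqrt n)$. Applying (9) to the solution of $\mathtt{LP}_b$ gives $v\ge\mathtt{LP}_b+\langle\lambda,e-\rho\mathbf 1\rangle-O(\xi)$. Sum this over $I$.

(c) Let $\Phi=\rho n\|\lambda\|_1$. It equals $G$ at the start of an epoch and is below $2G$ before each call. Hence $E_i\le\rho n\ln 2d+2\le\rho nL$.

Consider an epoch with $G\le6n$. Its prices are $O(1)$, and each call raises $\Phi$ by $\langle\lambda,e\rangle+O(1/n)$. By (9) for the null action, $\sum v\gtrsim\Phi-G$. So a completed epoch has $\sum v\gtrsim G$, whichever rule ended it. Since $\sum v\le2n$, it has $G\le3n$. By induction all targets are at most $6n$, and there are $O(\log n)$ epochs.

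Let $I$ be the calls of one epoch in blocks $b\le b^*$. Prices never decrease within an epoch and $(A,b^*)$ is feasible, so $\sum_I\langle\lambda,c_b(A)\rangle\le2G$. Also $\sum_Iv\le G+2$. By (9), $\sum_Ir_b(A)\lesssim3G$.

Summing over epochs gives $X\lesssim6G_{\rm last}$, where $G_{\rm last}$ is the last target. Unless $X\lesssim0$, we get $G_{\rm last}>X/7\ge1$. The epoch with target in $(X/14,X/7]$ is then completed. ∎

We also need to relate a single block to the whole horizon.

**Lemma C.1.** Let $\sigma=\sigma_r\beta$. Every block satisfies
$$\mathtt{LP}_b\ge\rho\sigma_rr_{\max},\qquad n\,\mathtt{LP}_b\ge\sigma W_n,\qquad W_n\ge\sigma n\,\mathtt{LP}_b.$$

*Proof.* For the first inequality, scale the action that attains $r_{\max}$ by $\rho$.

For the second, let $(A,b^*)$ attain $W_n$ and put $x=b^*/n$. In block $b$, the distribution $A$ has reward at least $\sigma_rW_n/b^*$ and consumptions at most $\min\{1,\rho/(x\sigma_c)\}$. Scale it by $x\beta$.

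For the third, scale the solution of $\mathtt{LP}_b$ by $\beta$. In every block it then consumes at most $\rho$ and earns at least $\sigma\mathtt{LP}_b$. ∎

**Proof of Theorem 7.2.** We work on the event of Lemma 7.1.

*Budget.* The first $k$ calls of a packer epoch have $\sum qe_i\le\frac k{2nL}\cdot\rho nL=\rho k/2$. With Lemma 7.1(a) and (b), the consumption through block $b$, in units of $n^2$, is $\lesssim\rho b$. So the number $n'$ of blocks that are run satisfies $n'\gtrsim n$.

Let $Y=Y_{n'}$ and $W=W_{n'}\gtrsim W_n$, and let $(A^*,b^*)$ attain $W$. Since $\mathtt{REW}/n^2\gtrsim Y$ and $n^2\sqrt n=T^{5/6}$, it suffices to compare $Y$ with $W$. All claims are trivial if $W\lesssim0$.

*Robustness.* Let $b+1$ be the last block that is not behind. It exists because block 1 is not behind. Then $Y_b\gtrsim\rho W_b$. All later blocks are consecutive calls of one pacer, and $\mathtt{LP}_j\ge\rho r_j(A^*)$. Lemma 7.1(b) gives $Y\gtrsim\rho W$.

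*The case $\sigma_r=\sigma_c=1$.* If none of the first $b$ blocks is mixed, Lemmas 7.1 and C.1 give
$$Y_b\ge\tfrac bnW_n-O(n\xi)\ge\tfrac bn\hat W_b-\Delta.$$
So no block is ever mixed, and $Y\gtrsim W$.

*The general case.* Every block follows a pacer with probability at least $1/2$. Put $s=W/(nr_{\max})\le1$. Lemmas 7.1(b) and C.1 give
$$Y\gtrsim\frac{\sigma_r\sigma_c}2W\qquad\text{and}\qquad Y\gtrsim\frac{\sigma_r\rho}{2s}W.\tag{10}$$
If $s<72d\rho$, the second bound gives $Y\gtrsim\sigma_rW/(144d)$.

Suppose instead that $s\ge72d\rho$. We claim that
$$Y\gtrsim\frac{c'sW}L\tag{11}$$
for an absolute constant $c'>0$. Among the blocks $b\le b^*$, those of some one mode carry at least $W/3$ of the reward of $A^*$. We treat each mode in turn.

- *Behind.* Let $u_b=\max_ic_{b,i}(A^*)/\rho$, so that $\sum_{b\le b^*}u_b\le dn$. For $z\in(0,1]$ we have $\mathtt{LP}_b\ge zr_b(A^*)-z^2r_{\max}u_b$. Indeed, either $A^*$ scaled by $z$ is feasible, or the right side is non-positive. With $z=s/(6d)$, the behind blocks report
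$$\sum v\gtrsim\frac{zW}3-z^2r_{\max}dn=\frac{sW}{36d}\ge2\rho W.$$
The rule applied at the last behind block shows that the same sum is $\lesssim\rho W$. Hence $W\lesssim0$.

- *Ahead.* Let $b+1$ be the last ahead block up to $b^*$. Then $W_b\ge W/3-1$ and $b+1\ge W/(3r_{\max})=sn/3$. The rule of this mode gives $Y\gtrsim sW/9$.

- *Mixed.* By Lemma 7.1(c), some epoch reports $\sum v\gtrsim W/42$. Its first $\lfloor sn/84\rfloor$ calls report at most $\frac{sn}{84}(r_{\max}+\xi)\lesssim W/84$. Its remaining calls are followed with probability at least $s/(168L)$. So $Y\gtrsim sW/(84\cdot168L)$.

This proves (11). The larger of the coefficients $\sigma_r\rho/(2s)$ and $c's/L$ is at least their geometric mean, which is $\Omega(\sqrt{\sigma_r\rho/\ln2d})$. Together with robustness and the first bound in (10), we have matched each of the three terms of $\Gamma$ up to an absolute constant. So $Y\gtrsim c\Gamma W$.

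Finally, $\alpha^*=O(\Gamma)$ follows from Theorem 6.1(b), together with Theorem 6.1(c) if $d\ge2$. If $d=1$, use $\alpha^*\le U_{\rm FT}\le2\rho+\sigma_r\sigma_c+2\sqrt{\sigma_r\rho}$ in place of (c). ∎

**Proof of Theorem 7.3.** Let $\omega(j)$ be proportional to $1/\big((|j|+2)\ln^2(|j|+2)\big)$, normalized so that $\sum_{j\in\mathbb Z}\omega(j)=1$.

The algorithm follows a single pacer with probability $1-\eta$ in every block. After block 1 it sets
$$j_0=\big\lfloor\log_2\big(n\widehat{\mathtt{LP}}_1+\Delta\big)\big\rfloor.$$
It calls the packer in every later block. In the epoch with target $2^j$, it follows the packer with probability $\eta\,\omega(j-j_0)/L$.

By Lemma 7.1, the consumption through block $b$, in units of $n^2$, is $\lesssim(1-\eta)\rho b+\eta\rho n$. So all but $\tilde O(\sqrt n)$ blocks are run.

The sequence of blocks is $(\sigma_r,\sigma_c)$-stationary, and $\mathtt{LP}_b\ge g(P_b(A))$ for every $A$. Applying Lemma 5.2 to this sequence gives $\sum_b\mathtt{LP}_b\ge\alpha W_n$. The pacer therefore contributes $\gtrsim(1-\eta)\alpha W_n$.

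For the packer, apply Lemma 7.1(c) to the solution of $W_n$, for which $X\gtrsim W_n$. Unless $W_n\lesssim0$, we have $W_n\ge\Delta$, and some epoch has target $2^j\in[W_n/28,W_n/7]$ and reports $\sum v\gtrsim2^j$. If $\sigma=\sigma_r\beta>0$, Lemmas 7.1(a) and C.1 give
$$\sigma W_n\le n\widehat{\mathtt{LP}}_1+\Delta\le 3W_n/\sigma.$$
Hence $|j-j_0|=O(M)$, with an absolute constant. This epoch is followed with probability $\Omega(\eta/(LM\ln^2M))$, which gives the second term of the guarantee. ∎
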